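# Online Kernel Selection: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel selection learns which of several kernels to use while updating only one randomly chosen kernel predictor per example. Yang et al. (2012) proved that their algorithm competes with the best predictor of the best kernel. Their proof constructs unbiased estimates, analyzes exponential weights and gradient descent separately on these estimates, and joins the two results. In this paper, we obtain the same bound, with the same constants, from one first derivative. A kernel drawn with probability $p$ takes a step of length $1/p$, so its contribution to the expected change of a potential is exactly the average slope of the potential along that step. The resulting proof needs (i) no estimators or moment calculations, (ii) no intermediate regret bounds, and (iii) no second-order expansion. It also yields the mistake bound for classification.

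## Introduction

The accuracy of a kernel method rests on the choice of kernel, and training a predictor for each of $m$ candidates is expensive. The Online Kernel Selection (OKS) algorithm of Yang et al. (2012) avoids this cost by sampling. In each trial it draws one kernel, shrinks its weight according to its loss, and moves its predictor along the negative gradient. Their main theorem gives an expected regret of order $\sqrt{T}$ over $T$ trials.

The standard way to prove such a theorem is to treat the algorithm as two learners. One first replaces the losses and gradients by importance-weighted estimates. The weights are analyzed using $\ln(1+x)\le x$ and $e^{-x}\le 1-x+x^2/2$, and the predictors by a separate telescoping argument. The two bounds are then chained, and the estimates are removed by computing their first and second moments.

In this work, we treat each update as a single motion and start from the identity

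$$p\,\big(\varphi(1/p)-\varphi(0)\big)=\text{the average of }\varphi'\text{ over }[0,1/p].$$

Here $\varphi(s)$ is the value of a potential after a step of length $s$. We bound $\varphi'$ by an affine function of $s$, using one tangent line of the loss and one of the exponential. The average of an affine function is its value at the midpoint, and substituting $s=1/(2p)$ gives the bound for one trial.

## Related Work

Theorems 1 and 3 below, and the algorithms they concern, are due to Yang et al. (2012). Li and Liao (2022) restate Theorem 1 and observe that it measures the loss under the normalized weights rather than under the sampling distribution. They design new algorithms for the latter criterion. We keep the original algorithm and criterion.

Our work is also related to adversarial bandits. The weights of OKS follow a variant of Exp3 (Auer et al. 2002), and its predictors follow online gradient descent (Zinkevich 2003). Concise analyses of Exp3, such as those of Bubeck and Cesa-Bianchi (2012) and Zhang et al. (2026, Proposition A.4), work with estimated losses, linearize a logarithm and bound an exponential to second order. Applied to OKS, they still leave the gradient descent analysis and the combination of the two bounds to be done.

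The arguments closest to ours use potentials. Our potential is the sum of two classical ones, the negative logarithm of a normalized weight and a squared distance. Dani and Hayes (2006) bound the expected change of the first by a second-order Taylor expansion. Their Proposition 6.1 also contains the elementary lower bound on a shrinking weight that we use. Abernethy, Lee, and Tewari (2015) integrate along the sampled coordinate, as we do. They first reduce to full information and split off a Bregman divergence, which they bound by a double integral of the Hessian. We instead integrate the whole increment once, for the weight and the predictor together. Interpolating discrete updates in continuous time appears in Sorin (2009) and Kwon and Mertikopoulos (2014). Cutkosky, Mehta, and Orabona (2023) use an increment written as an average derivative in non-convex optimization.

Our contributions are: (i) a one-step proof of the regret bound of OKS, which invokes no result from online learning; (ii) the observation that the factor $1/(1-\delta)$ in that bound can be dropped; (iii) a proof of the mistake bound, whose details Yang et al. omit.

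## Online Kernel Selection

This section recalls the algorithm and states its regret bound, first for a general convex loss and then for classification.

We begin with notation. Let $(\mathbf{x}_t,y_t)$, $t=1,\dots,T$, be an arbitrary fixed sequence of examples, and let $[m]=\{1,\dots,m\}$. Each kernel $\kappa_j$, $j\in[m]$, has a Reproducing Kernel Hilbert Space $\mathcal{H}_{\kappa_j}$, in which $\langle f,\kappa_j(\mathbf{x},\cdot)\rangle=f(\mathbf{x})$. At the start of trial $t$, kernel $j$ has a weight $w_j^t>0$ and a predictor $f_j^t\in\mathcal{H}_{\kappa_j}$. The loss $\ell(z,y)$ is convex in $z$, with (sub)gradient $\nabla\ell(z,y)$. We abbreviate

$$\ell_j^t=\ell(f_j^t(\mathbf{x}_t),y_t),\qquad g_j^t=\nabla\ell(f_j^t(\mathbf{x}_t),y_t),$$

and write $I(\cdot)$ for the indicator function. Expectations are over the draws of the algorithm, so they are finite sums.

### The General Algorithm and its Regret Bound

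**Algorithm 1** Online Kernel Selection (Yang et al. 2012)

1. **Input:** kernels $\kappa_1,\dots,\kappa_m$, $\delta\in(0,1)$, and $\eta,\lambda>0$.
2. **Initialization:** $w_j^1=1$ and $f_j^1=0$ for all $j$. Repeat Steps 3–5 for $t=1,\dots,T$.
3. Set $q_j^t=w_j^t/\sum_k w_k^t$ and $p_j^t=(1-\delta)q_j^t+\delta/m$ for all $j$.
4. Receive $(\mathbf{x}_t,y_t)$ and draw $i_t=j$ with probability $p_j^t$.
5. For $j=i_t$, set
$$w_j^{t+1}=w_j^t\exp(-\eta\ell_j^t/p_j^t),\qquad f_j^{t+1}=f_j^t-\lambda g_j^t\kappa_j(\mathbf{x}_t,\cdot)/p_j^t .$$
Leave the other weights and predictors unchanged.

Two features of the algorithm matter for the analysis:

- **Step 3** guarantees $q_j^t/p_j^t\le 1/(1-\delta)$ and $1/p_j^t\le m/\delta$.
- **Step 5** moves the weight and the predictor with a common step length $1/p_j^t$, the reciprocal of the probability that the move takes place.

The main theorem is as follows. Its complete proof is in the appendix.

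**Theorem 1** (Yang et al. 2012). *Suppose that in all trials and for all kernels, $0\le\ell_j^t\le L$ and the gradient $g_j^t\kappa_j(\mathbf{x}_t,\cdot)$ has norm at most $G$, that is, $(g_j^t)^2\kappa_j(\mathbf{x}_t,\mathbf{x}_t)\le G^2$. Then for every $i\in[m]$ and every $f\in\mathcal{H}_{\kappa_i}$, Algorithm 1 satisfies*

$$\mathrm{E}\left[\sum_{t=1}^T\sum_{j=1}^m q_j^t\ell_j^t\right]\le\sum_{t=1}^T\ell(f(\mathbf{x}_t),y_t)+\frac{\|f\|_{\mathcal{H}_{\kappa_i}}^2}{2\lambda}+\frac{\lambda mTG^2}{2\delta}+\frac{\eta mTL^2}{2(1-\delta)}+\frac{\ln m}{\eta}.$$

*In particular, for $\eta,\lambda\propto T^{-1/2}$, the expected regret against predictors of bounded norm is $O(\sqrt{T})$.*

Yang et al. write the gradient condition as $\|\nabla\ell\|\le G$, and their proof tacitly uses $\kappa_j(\mathbf{x},\mathbf{x})\le1$. Our statement covers that case and measures the gradient in the Hilbert space norm, as Li and Liao (2022) do.

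Some such normalization is necessary. Take $m=1$, $\kappa_1\equiv8$, $\ell(z,y)=|z-y|$, $y_t=1$, $\delta=1/2$ and $\eta=\lambda=1/4$. The predictions alternate between $0$ and $2$, so the total loss is $T$. The bound with $L=G=1$ and $f\equiv1$ would be only $T/2+1/4$.

One term of the bound can be improved at little cost.

**Corollary 2.** *Theorem 1 remains true with $\eta mTL^2/2$ in place of $\eta mTL^2/(2(1-\delta))$.*

*Proof.* The factor $1/(1-\delta)$ enters only when we bound $\sum_j q_j/p_j$ in inequality (3) of the appendix. The function $h(u)=u/((1-\delta)u+\delta/m)$ is concave for $u\ge0$, so $\sum_j q_j/p_j=\sum_j h(q_j)\le m\,h(1/m)=m$. □

### Online Kernel Selection for Classification

For labels $y_t\in\{-1,1\}$, let $z_j^t=I(y_tf_j^t(\mathbf{x}_t)\le0)$ record whether predictor $j$ makes a mistake. The classification algorithm of Yang et al. (their Algorithm 2) is Algorithm 1 with $\ell_j^t$ replaced by $z_j^t$ and $g_j^t$ by $-y_tz_j^t$.

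**Theorem 3** (Yang et al. 2012). *Suppose that $\kappa_j(\mathbf{x}_t,\mathbf{x}_t)\le1$ for all $j$ and $t$, and let $\ell(z,y)=\max(0,1-yz)$. Then for every $i\in[m]$ and every $f\in\mathcal{H}_{\kappa_i}$, the classification algorithm satisfies*

$$\mathrm{E}\left[\sum_{t=1}^T\sum_{j=1}^m q_j^tz_j^t\right]\le\sum_{t=1}^T\ell(f(\mathbf{x}_t),y_t)+\frac{\|f\|_{\mathcal{H}_{\kappa_i}}^2}{2\lambda}+\frac{\lambda mT}{2\delta}+\frac{\eta mT}{2(1-\delta)}+\frac{\ln m}{\eta}.$$

Only one inequality in the proof of Theorem 1 has to be rechecked, and we do so in the appendix.

## Conclusions

We have derived the regret bound of OKS by averaging the slope of one potential along one step. The argument works because the step length is the reciprocal of the sampling probability and is shared by the weight and the predictor. It may also shorten the analysis of other algorithms that train one sampled model at a time.

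## Appendix

### Proof of Theorem 1

Fix $i\in[m]$ and $f\in\mathcal{H}_{\kappa_i}$, and define the potential

$$\Phi=\frac1\eta\ln\frac{\sum_k w_k}{w_i}+\frac{\|f_i-f\|_{\mathcal{H}_{\kappa_i}}^2}{2\lambda}\ \ge\ 0 .$$

Let $\Phi_t$ be its value at the start of trial $t$. Condition on the draws before trial $t$, write $\mathrm{E}_t$ for the conditional expectation, and drop the index $t$ from the other quantities. For $s\ge0$, let $\varphi_j(s)$ and $q_j(s)$ be the values of $\Phi$ and $q_j$ after the step

$$w_j\leftarrow w_je^{-s\eta\ell_j},\qquad f_j\leftarrow f_j-s\lambda g_j\kappa_j(\mathbf{x},\cdot)$$

on kernel $j$ alone. With probability $p_j$, the algorithm takes this step with $s=1/p_j$. Hence

$$\mathrm{E}_t[\Phi_{t+1}]-\Phi_t=\sum_{j=1}^m p_j\int_0^{1/p_j}\varphi_j'(s)\,ds. \tag{1}$$

Since $\ell_j\ge0$, the step does not increase the total weight, so $q_j(s)\ge q_je^{-s\eta\ell_j}\ge q_j(1-s\eta\ell_j)$. Differentiating $\varphi_j$, and then using this bound and the convexity of the loss, we get

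$$\begin{aligned}
\varphi_j'(s)&=-q_j(s)\ell_j+I(j=i)\Big[\ell_i+g_i\big(f(\mathbf{x})-f_i(\mathbf{x})\big)+s\lambda g_i^2\kappa_i(\mathbf{x},\mathbf{x})\Big]\\
&\le-q_j\ell_j+s\eta q_jL^2+I(j=i)\Big[\ell(f(\mathbf{x}),y)+s\lambda G^2\Big].
\end{aligned} \tag{2}$$

The last line is affine in $s$, so averaging it over $[0,1/p_j]$ as in (1) replaces $s$ by $1/(2p_j)$:

$$\mathrm{E}_t[\Phi_{t+1}]-\Phi_t\le\ell(f(\mathbf{x}),y)-\sum_{j=1}^m q_j\ell_j+\frac{\eta L^2}{2}\sum_{j=1}^m\frac{q_j}{p_j}+\frac{\lambda G^2}{2p_i}. \tag{3}$$

Insert $q_j/p_j\le1/(1-\delta)$ and $1/p_i\le m/\delta$, take expectations, and sum over $t$. The left side telescopes to

$$\mathrm{E}[\Phi_{T+1}]-\Phi_1\ \ge\ -\Phi_1=-\frac{\ln m}{\eta}-\frac{\|f\|_{\mathcal{H}_{\kappa_i}}^2}{2\lambda},$$

which gives the theorem. □

### Proof of Theorem 3

Repeat the proof above with $\ell_j=z_j$, $g_j=-yz_j$ and $L=G=1$. Convexity was used only in (2), to obtain $\ell_i+g_i(f(\mathbf{x})-f_i(\mathbf{x}))\le\ell(f(\mathbf{x}),y)$. This inequality still holds, because $z_i\,yf_i(\mathbf{x})\le0$ gives

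$$z_i-yz_i\big(f(\mathbf{x})-f_i(\mathbf{x})\big)\le z_i\big(1-yf(\mathbf{x})\big)\le\max\big(0,1-yf(\mathbf{x})\big).\qquad\square$$

## References

Abernethy, J.; Lee, C.; and Tewari, A. 2015. Fighting bandits with a new kind of smoothness. In *NIPS*. arXiv:1512.04152.

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32:48–77.

Bubeck, S., and Cesa-Bianchi, N. 2012. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.* 5:1–122.

Cutkosky, A.; Mehta, H.; and Orabona, F. 2023. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*.

Dani, V., and Hayes, T. P. 2006. How to beat the adaptive multi-armed bandit. arXiv:cs/0602053.

Kwon, J., and Mertikopoulos, P. 2014. A continuous-time approach to online optimization. arXiv:1401.6956.

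Li, J., and Liao, S. 2022. Improved regret bounds for online kernel selection under bandit feedback. In *ECML-PKDD*. arXiv:2303.05018.

Sorin, S. 2009. Exponential weight algorithm in continuous time. *Math. Program.* 116:513–528.

Yang, T.; Mahdavi, M.; Jin, R.; Yi, J.; and Hoi, S. C. H. 2012. Online kernel selection: Algorithms and evaluations. In *AAAI*.

Zhang, M.; Zhang, Y.; Luo, H.; and Mineiro, P. 2026. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
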